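\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Rare Agreement Based Collaborative Filters and the Computational Threshold for One Recommendation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recommendation of one item when the $n\times n$ rating matrix is block constant with unknown clusters of size $n^\beta$, and a noisy fraction $n^{-\alpha}$ of it is observed. For $\alpha>\max\{1/2,\beta\}$, no low degree estimator predicts a typical rating better than a constant. We show that one good recommendation can still be easy, and that the answer is governed by the rarest rating. If it takes $S$ agreements on that rating to indicate that two items share a cluster, then the threshold is $\alpha_S=(S+2\beta)/(2S+1)$. Below it, a local item based algorithm has a bit error rate (BER) equal to the noise level of a single rating. Above it, recommenders of degree up to a power of $n$ do no better than a random guess. The two bounds match except in one narrow strip of parameters. For binary ratings $S=\infty$. Hence, for clusters of size at most $\sqrt n$, the barrier that local popularity meets at $\alpha=1/2$ is shared by all low degree recommenders.
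\end{abstract}

\section{Introduction}

A recommendation system sees a small, noisy part of a user-item rating matrix and has to propose an item that a user will like. Much of the theory treats this as matrix completion. Barman and Dabeer \cite{BD1} argued for a more modest goal: make one recommendation, and measure the probability that it is wrong (the BER). They used the model of \cite{ADD}, in which an $n\times n$ matrix is block constant with unknown clusters, say of size $n^\beta$, and they let each entry be observed with probability $c/n^\alpha$. For $\alpha<1/2$ their local popularity algorithm has BER below $1/2$ even where the matrix cannot be recovered. Its breakdown for $\alpha>1/2$ is studied in \cite{BD2}.

Spectral methods succeed when $\alpha<\beta$ \cite{Xu}. For $\alpha>\max\{1/2,\beta\}$ we know of no earlier guarantee for a polynomial time algorithm, although exhaustive search has vanishing mean squared error whenever $\alpha<\min\{1,2\beta\}$ \cite{GLMZ}. Xu et al.\ \cite{XWZ} suggested that this model has a computational gap, and low degree lower bounds have since been proved for graphon estimation \cite{LG}, Gaussian biclustering \cite{EGV} and clustering with missing data \cite{Even}. These bounds concern a {\it typical} entry or pair of rows. They do not bound the BER, because a recommender may choose the one entry out of $n$ on which its evidence is best.

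In this paper, we ask whether that freedom makes recommendation computationally easier than completion. We allow graded ratings, with the higher grades being rarer, and obtain three conclusions for $\alpha>\max\{1/2,\beta\}$.
\begin{itemize}
\item Recommendation can be easier by a power of $n$. For instance, take $\beta=1/2$ and about $\frac12\log_2n$ grades. Low degree completion needs $n^{1/2-o(1)}$ ratings per user, while a local algorithm recommends well from any power of $n$ above $n^{1/3}$.
\item The sampling exponent of this algorithm is the best possible among low degree recommenders. We prove this for all cluster sizes and rating scales in our model, apart from one case in which a gap of at most $1/15$ in $\alpha$ remains.
\item For binary ratings, as in \cite{BD1}, the advantage disappears. Low degree recommendation fails in the whole range.
\end{itemize}

Our algorithm compares items rather than users, as in \cite{LSY}; an advantage of doing so in an online setting is shown in \cite{BSV}. It looks for a small subgraph of the data, and so do the methods of \cite{CMSW,CGV} for block models with many communities. Those methods need a signal at a typical vertex, whereas we need it at just one of the items the user has rated. The converse starts from the cumulant bound of Schramm and Wein \cite{SW}, written in dual form as in \cite{SoW}, and discards dense subgraphs as in \cite{DMW}. The new step is to measure each term of the dual expansion in its own $L^s$ norm. This is what controls the best of $n$ entries.

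Section \ref{sec:setup} defines the model, the algorithm and the class of low degree recommenders. Section \ref{sec:main} states the main result. Section \ref{sec:proof} proves it, using lemmas established in Section \ref{sec:lemmas}, and Section \ref{sec:con} concludes.

\section{Basic Setup}
\label{sec:setup}

\subsection{The Model}
Fix $\beta\in(0,1)$, and let $r=\lceil n^{1-\beta}\rceil$ and $k=n/r$. Each of $n$ users is placed in one of $r$ user clusters, and each of $n$ items in one of $r$ item clusters, independently and uniformly. Ratings lie in $\{0,\dots,L\}$ and have the law
$$\nu(a)=2^{-a-1}\quad(0\le a<L),\qquad \nu(L)=2^{-L}.$$
Let $\xi$ be an $r\times r$ matrix with i.i.d.\ entries of law $\nu$. The true rating $\X(u,j)$ is the entry of $\xi$ indexed by the clusters of $u$ and $j$. Entries of $\X$ with the same pair of clusters form a {\it block}. User $u$ {\it likes} item $j$ if $\X(u,j)\ge1$.

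Fix $p\in(0,1/2)$ and $c>0$. Independently for each entry, the rating is replaced with probability $2p$ by a fresh sample from $\nu$. It is then erased with probability $1-\rho$, where $\rho=c/n^\alpha$. The result is $\Y$, with $*$ marking an erasure, and $\Omega$ is the set of unerased entries. An algorithm outputs an item $j_0$ from $U=\{j:\Y(1,j)=*\}$, and its BER is $P_e=Pr[\X(1,j_0)=0]$.

For $L=1$ the noise is a binary symmetric channel with parameter $p$. This is the model of \cite{BD1}, except that our cluster sizes are $(1+o(1))k$ rather than exactly $k$. For any $L$, quantizing to like and dislike gives back the case $L=1$.

We assume that $2^L=n^{\tau+o(1)}$ with $0\le\tau\le1-\beta$, and put
$$S=\left\lceil\frac{1-\beta}{\tau}\right\rceil,\qquad \alpha_S=\frac{S+2\beta}{2S+1}.$$
For $\tau=0$, which includes every fixed $L$, we set $S=\infty$ and $\alpha_S=1/2$. For $\tau>0$ we assume that $2^{SL}/r\to\infty$. This is automatic unless $(1-\beta)/\tau$ is an integer.

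\subsection{A Rare Agreement Algorithm}
For $\tau>0$, let
$$a_0=\min\left\{L,\left\lceil S^{-1}\log_2(r\log n)\right\rceil\right\},\qquad\lambda=2^{-a_0}.$$
Then
\begin{equation}\label{eq:lambda}
r\lambda^S\to0,\qquad r\lambda^S\ge n^{-o(1)}.
\end{equation}

\noindent
\fbox{\parbox{0.95\columnwidth}{
\texttt{item\_algo:}
\begin{enumerate}
\item ({\bf Find the witnesses}) List all tuples $(i,j,u_1,\dots,u_S)$ such that user 1 gave item $i$ a rating of at least 1, $j\in U$, and
$$\Y(u_s,i)=\Y(u_s,j)=a_0-s,\quad s=1,\dots,S.$$
\item ({\bf Follow one of them}) Choose a witness uniformly at random and recommend its item $j$. If there is none, recommend any item of $U$.
\end{enumerate}}}
\vspace{0.05in}

An agreement on a rating of probability about $\lambda$ is about $1/\lambda$ times likelier for two items of one cluster than for unrelated items. By \eqref{eq:lambda}, $S$ such agreements just outweigh the prior odds of $r$ to 1.

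\subsection{Low Degree Recommenders}
A function of $\Y$ has {\it degree at most $D$} if it is a sum of terms that each depend on at most $D$ of the observed ratings (this is the coordinate degree of \cite{Kun}). We allow the terms to depend arbitrarily on $\Omega$, and even on $\xi$. Let $\E_0$ denote expectation given $(\xi,\Omega)$. For vectors $f=(f_j)_{j\in U}$ and $g=(g_j)_{j\in U}$ of random variables, put
$$\langle f,g\rangle=\sum_{j\in U}\E_0[f_jg_j],\qquad \|f\|_s^s=\sum_{j\in U}\E_0|f_j|^s .$$
The degree of $f$ is the largest degree of a coordinate.

Let $\psi_j=1$ if user 1 likes $j$, and $\psi_j=-1$ otherwise. If $f_j(\Y)$ is the probability that an algorithm recommends $j$, then
\begin{equation}\label{eq:ber}
Pr[\X(1,j_0)=0\mid\xi,\Omega]=\tfrac12-\tfrac12\langle f,\psi\rangle ,
\end{equation}
and $\|f\|_s\le1$ for all $s\ge1$. As is usual for low degree search algorithms \cite{GJW}, we do not require $f$ to be exactly a probability vector, and we constrain only its norms. Failure at degree well above $\log n$ is the standard evidence of hardness for problems of this kind \cite{SW}. It is not a proof that every polynomial time algorithm fails.

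\section{Main Result}
\label{sec:main}

For $\alpha<\max\{1/2,\beta\}$, the neighborhood method \cite{BD1,BD2} or the spectral method \cite{Xu} applies to the quantized ratings. The following theorem covers the other side of this boundary.

\begin{theorem}\label{thm:main}
Suppose $\max\{1/2,\beta\}<\alpha<1$. There are constants $\gamma>0$ and $q<\infty$ for which the following hold.
\begin{itemize}
\item ({\bf Completion}) With probability tending to 1 over $(\xi,\Omega)$, every $f$ of degree at most $n^\gamma$ satisfies
$$\frac1{|U|}\sum_{j\in U}\E_0(f_j-\psi_j)^2\ge1-O(n^{\alpha-1}).$$
\item ({\bf Below the threshold}) If $\alpha<\alpha_S$, then $P_e[\texttt{item\_algo}]\to p$.
\item ({\bf Above the threshold}) Let $\alpha>\alpha_S$. If both $\beta>1/2$ and $(1-\beta)/2<\tau<1-\beta$, assume also that $\alpha>(1+4\beta)/5$. Then, with probability tending to 1 over $(\xi,\Omega)$, every $f$ of degree at most $n^\gamma$ satisfies
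$$|\langle f,\psi\rangle|\le n^{-\gamma}\max\{\|f\|_1,\|f\|_q\}.$$
\end{itemize}
\end{theorem}

The estimate $f=0$ has error 1, so the first part says that low degree completion achieves nothing. The second part is nonempty exactly when $S<\infty$ and $1/4<\beta<S/(2S-1)$. In its range $\alpha<2\beta$, so completion is statistically possible \cite{GLMZ}, and the separation between the two tasks is a computational one.

By \eqref{eq:ber}, the third part forces the BER to $1/2$ for every algorithm whose selection probabilities are within $o(1)$, in $\|\cdot\|_1$, of some $f$ of degree at most $n^\gamma$ with $\|f\|_q\le n^{o(1)}$. For binary ratings it holds throughout $\alpha>\max\{1/2,\beta\}$. Below the threshold the inequality fails already at degree $2S+1$; see the remark in Section \ref{sec:wit}.

The value of $\alpha_S$ has a simple origin. User 1 has rated about $n\rho$ items, each of which has about $k$ others in its cluster. One such pair is exposed by $S$ rare agreements with probability about $(n\rho^2)^S/r$. The product of these three numbers is
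\begin{equation}\label{eq:mu}
k^2\rho\,(n\rho^2)^S=\Theta\big(n^{(2S+1)(\alpha_S-\alpha)}\big).
\end{equation}
A search for a similar {\it user} lacks the factor $n\rho$, and the corresponding product is at most $(k\rho)^2\to0$.

\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof}

\noindent{\bf Notation:}
We write w.h.p.\ for ``with probability tending to 1'', and $C$ for constants that do not depend on $n$. Put $\theta=1-2p$ and $\pi=n^{-\tau}$. Then $r\pi\ge1$, and $\nu(a)\ge n^{-o(1)}\pi$ for every $a$. Since $\alpha>\max\{1/2,\beta\}$, there is $\gamma_0>0$ such that, for large $n$,
\begin{equation}\label{eq:small}
k\rho\le n^{-\gamma_0},\qquad n\rho^2\le n^{-\gamma_0}.
\end{equation}
We often use the identity $n\rho^2=(k\rho)(r\rho)$.

\noindent{\bf Analysis of the algorithm:}
Step 2 picks a uniform witness, so the second part of the theorem follows from the next lemma.

\begin{lemma}[{\bf Number of witnesses}]\label{lem:wit}
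If $\alpha<\alpha_S$, there is $\mu\to\infty$ such that w.h.p.\ there are $(1+o(1))\mu$ witnesses, of which $(1-p+o(1))\mu$ have $\X(1,j)\ge1$.
\end{lemma}
\begin{proof}
See Section \ref{sec:wit}.
\end{proof}

\noindent{\bf A dual expansion:}
Let $D=\lfloor n^\gamma\rfloor$. For an entry $e$ and $1\le a\le L$, define
$$\eta_{e,a}=\one_{\{e\in\Omega\}}\left(\frac{\one_{\{e\text{ replaced by }a\}}}{2p\,\nu(a)}-\frac{\one_{\{e\text{ replaced by }0\}}}{2p\,\nu(0)}\right).$$
These variables are independent across entries and independent of $\X$. They are centered given $\Omega$, and for fixed $s\ge1$,
\begin{equation}\label{eq:eta}
\E|\eta_{e,a}|^s\le C\rho\,\nu(a)^{1-s}.
\end{equation}
For $F\subseteq\Omega$ and $\mathbf a\in\{1,\dots,L\}^F$, let $\kappa_j(F,\mathbf a)$ be the joint cumulant under $\E_0$ of $\psi_j$ and the indicators $\one_{\{\Y(e)=a_e\}}$, $e\in F$. For $j\in U$, put
$$g_j=\sum_{F\subseteq\Omega,\,|F|\le D}\ \sum_{\mathbf a}\kappa_j(F,\mathbf a)\prod_{e\in F}\eta_{e,a_e}.$$

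\begin{lemma}[{\bf Duality}]\label{lem:dual}
If $f$ has degree at most $D$, then $\langle f,\psi\rangle=\langle f,g\rangle$.
\end{lemma}
\begin{proof}
The monomials $m_T=\prod_{e\in T}\one_{\{\Y(e)=a_e\}}$, with $T\subseteq\Omega$, $|T|\le D$ and all $a_e\ge1$, span the functions of degree at most $D$. Condition on $\X$. The entries are then independent, and for $e\in\Omega$ and $a,a'\ge1$ the mean of $\eta_{e,a'}\one_{\{\Y(e)=a\}}$ is $\one_{\{a=a'\}}$. Averaging over $\X$ gives
$$\E_0[g_jm_T]=\sum_{F\subseteq T}\kappa_j(F,\mathbf a|_F)\,\E_0[m_{T\setminus F}].$$
By the moment-cumulant recursion, this equals $\E_0[\psi_jm_T]$.
\end{proof}

View entries as edges between users and items. Given $\xi$, edge sets with no common vertex are independent. So $\kappa_j(F,\mathbf a)=0$ unless $F\cup\{(1,j)\}$ is connected.

A {\it pattern} $H$ is a connected simple bipartite graph with a user side, an item side, a root edge $o$, and a level $a_e\in\{1,\dots,L\}$ on every other edge, taken up to isomorphism. Put $\nu_e=\nu(a_e)$ and $\nu_o=1$. If $H$ has $v$ vertices and $\ell$ edges, put
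$$d=\ell-v+1,\qquad \delta=2v-\ell-2 .$$
Thus $d\ge0$ is the number of independent cycles, $\ell=\delta+2d$ and $v-1=\delta+d$. A cumulant depends only on $\xi$ and the pattern, so we call it $\kappa_H$. Then $g=\sum_Hg_H$, summed over the patterns with $\ell\le D+1$, where
$$g_{H,j}=\frac{\kappa_H}{|\mathrm{Aut}\,H|}\sum_\phi\prod_{e\ne o}\eta_{\phi(e),a_e}$$
and $\phi$ runs over the injective placements of $H$ with $\phi(o)=(1,j)$. This formula defines $g_{H,j}$ for all items $j$. We write
$$\N_s(g_H)^s=\sum_{j=1}^n\E\big[|g_{H,j}|^s\bigm|\xi\big],$$
which bounds the average of $\|g_H\|_s^s$ over $\Omega$. By $A\preceq B$ we mean $A\le(\ell n^{o(1)})^{C\ell}B$, uniformly over patterns. The number of patterns with $\ell$ edges is $\preceq1$.

\noindent{\bf Size of the terms:}
Consider a partition of the vertices of a bipartite graph into {\it classes}, each lying within one side. Edges that join the same two classes form a {\it cell}. The classes and cells are the vertices and edges of the {\it quotient} graph. We call the partition a {\it folding} if every cell has at least two edges. Its {\it weight} is
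$$r^{-t}\prod_{\text{cells }Q}\min_{e\in Q}\nu_e,\qquad t=\#\text{vertices}-\#\text{classes}.$$
Let $K_H$ be the largest weight of a folding of $2H$, the disjoint union of two copies of $H$.

\begin{lemma}[{\bf Cumulants}]\label{lem:cum}
W.h.p.\ over $\xi$, we have $\kappa_H^2\preceq K_H$ for all patterns $H$.
\end{lemma}
\begin{proof}
See Section \ref{sec:cum}.
\end{proof}

From now on we fix such a $\xi$.

\begin{lemma}[{\bf All patterns}]\label{lem:all}
If $\gamma$ is small enough, then w.h.p.\ $g_H=0$ for all patterns with $\delta<0$ and $\ell\le D+1$. Moreover, every pattern satisfies
\begin{equation}\label{eq:l2}
\N_2(g_H)^2\preceq(k\rho)^\delta(n\rho^2)^d/\rho .
\end{equation}
If $K_H$ is attained by a folding with connected quotient, the right side may be divided by $r$.
\end{lemma}
\begin{proof}
See Section \ref{sec:all}.
\end{proof}

\begin{lemma}[{\bf Small patterns}]\label{lem:small}
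Assume the hypotheses of the third part of Theorem \ref{thm:main}, and fix $\ell_0$. There are $\gamma_1>0$ and $q\ge2$ such that, for large $n$, every pattern with $\ell\le\ell_0$ and $\delta\ge0$ has $\N_s(g_H)\le n^{-\gamma_1}$ for some $s\in\{q',2,q\}$, where $q'=q/(q-1)$.
\end{lemma}
\begin{proof}
See Section \ref{sec:small}.
\end{proof}

\noindent{\bf Completion:}
If $\delta\ge0$, then $\delta+d\ge\ell/2$. By \eqref{eq:small} and \eqref{eq:l2}, for small $\gamma$ and every $\ell\le D+1$,
\begin{equation}\label{eq:geo}
\sum_{H:\ \ell\text{ edges},\ \delta\ge0}\N_2(g_H)\le n^{-\gamma_0\ell/8}\rho^{-1/2}.
\end{equation}
Sum over $\ell$, and apply Markov's inequality and Lemma \ref{lem:all}. This shows that $\|g\|_2^2\le1/\rho$ w.h.p. By Lemma \ref{lem:dual},
$$\|f-\psi\|_2^2=|U|-2\langle f,g\rangle+\|f\|_2^2\ge|U|-\|g\|_2^2 .$$
Since $|U|\ge n/2$ w.h.p., the first part of the theorem follows.

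\noindent{\bf Above the threshold:}
Choose a constant $\ell_0$ such that the sum of \eqref{eq:geo} over $\ell>\ell_0$ is at most $1/n$. Assign these patterns the exponent $s=2$. There are $n^{o(1)}$ other patterns with $\delta\ge0$, and we assign each the exponent given by Lemma \ref{lem:small}. Let $G_s$ be the sum of the $g_H$ with exponent $s$. Then $\N_s(G_s)\le n^{-\gamma_2}$ for some $\gamma_2>0$, which is unaffected if $\gamma$ is decreased.

W.h.p.\ we have $g=G_{q'}+G_2+G_q$ and, by Markov's inequality, $\|G_s\|_s\le n^{-\gamma_2/2}$ for all three exponents. Lemma \ref{lem:dual} and H\"older's inequality give
$$|\langle f,\psi\rangle|\le n^{-\gamma_2/2}\big(\|f\|_q+\|f\|_2+\|f\|_{q'}\big).$$
By interpolation, each of these norms is at most $\max\{\|f\|_1,\|f\|_q\}$. Taking $\gamma<\gamma_2/2$ proves the third part.

\section{Proofs of lemmas}
\label{sec:lemmas}

Lemma \ref{lem:small} uses the following Rosenthal type inequality, a special case of the moment bound for decoupled canonical $U$-statistics in \cite[Sec.~2]{GLZ}.

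\begin{theorem}[{\bf Moments of multilinear forms}]\label{thm:glz}
Let $Z^{(s)}_i$, $1\le s\le h$, be finitely many independent centered random variables, let $c_{\mathbf i}$ be real coefficients indexed by $\mathbf i=(i_1,\dots,i_h)$, and let $q\ge2$. Then
\begin{multline*}
\E\Big|\sum_{\mathbf i}c_{\mathbf i}\prod_sZ^{(s)}_{i_s}\Big|^q\le C_{q,h}\sum_{J\subseteq\{1,\dots,h\}}\sum_{\mathbf i_J}\prod_{s\in J}\E|Z^{(s)}_{i_s}|^q\\
\times\Big(\sum_{\mathbf i_{J^c}}c_{\mathbf i}^2\prod_{s\notin J}\E|Z^{(s)}_{i_s}|^2\Big)^{q/2}.
\end{multline*}
\end{theorem}

\subsection{Proof of Lemma \ref{lem:wit}}
\label{sec:wit}
Condition on the clusters. By the Chernoff bound, we may assume that they all have size $(1+o(1))k$. Each level $a_0-s$ has probability $\Theta(\lambda)$.

Suppose a bounded number $x$ of entries are required to be observed, and some of them are prescribed one of these levels. If the prescriptions involve $y$ distinct pairs (block, level), then
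\begin{equation}\label{eq:cost}
Pr[\text{all requirements hold}]\le C\rho^x\lambda^y.
\end{equation}
Indeed, for each such pair, either the block has that value or a specified entry of it was replaced by that value.

Call a tuple {\it regular} if $i$ and $j$ share a cluster and the users $1,u_1,\dots,u_S$ lie in distinct clusters. There are $(1+o(1))kn^{S+1}$ regular tuples. Each is a witness with probability
$$(1+o(1))\,\frac\rho2\prod_{s=1}^S\theta^2\rho^2\nu(a_0-s),$$
and given this, $\X(1,j)=\X(1,i)\ge1$ with probability $1-p$. Put $A=n\rho^2\lambda$. The expected number of regular witnesses is $\mu=\Theta(nk\rho A^S)$. By \eqref{eq:lambda} and \eqref{eq:mu}, it grows as a positive power of $n$.

We next bound the irregular witnesses with \eqref{eq:cost}, using that the $S$ levels are distinct. Those with $i,j$ in one cluster have expected number $O(\mu/r)$. Those with $i,j$ in different clusters have expected number
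$$O(n^{S+2}\rho^{2S+1}\lambda^{2S})=O(\mu r\lambda^S)=o(\mu).$$
So w.h.p.\ there are $o(\mu)$ irregular witnesses.

Let $N_b$ count the regular witnesses whose items lie in cluster $b$. The $N_b$ are independent. To bound $\E N_b^2$, apply \eqref{eq:cost} to pairs of tuples. The first tuple contributes $O(\mu/r)$. Suppose the second has $h\in\{0,1,2\}$ new items. These contribute $O(1)$, $O(k)$ or $O(k^2\rho)$ respectively. Each of its users contributes $O(\rho^h)$ if already used, $O(k\rho^2)$ if new but in a cluster already used, and $O(A)$ otherwise. By \eqref{eq:lambda}, $\rho^2\le k\rho^2\le n^{o(1)}A$. Hence
\begin{align*}
\E N_b^2&\le n^{o(1)}\frac\mu r\left(1+k(\rho+A)^S+k^2\rho A^S\right)\\
&\overset{(a)}{\le}n^{o(1)}\frac\mu r\left(1+\frac\mu r\right),
\end{align*}
where (a) holds since $k\rho\le1$ and $kA^S\le kn\rho^2/r=(k\rho)^2$. The variance of $\sum_bN_b$ is therefore at most $n^{o(1)}(\mu+\mu^2/r)=o(\mu^2)$. The same bound applies if we count only the regular witnesses with $\X(1,j)\ge1$. Chebyshev's inequality completes the proof.

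\noindent{\bf Remark:}
Let $f_j$ be the number of witnesses ending in $j$, divided by $\mu$. It has degree $2S+1$, and the above shows that $\sum_j\E f_j\to1$ and $\sum_j\E f_j\psi_j\to1-2p$. Adding one more tuple with the same $j$ to a bounded collection multiplies the sum of the bounds \eqref{eq:cost} by $O(1)$. This is because each user contributes $O(1+k\rho^2+A)$, while a new item contributes $O(k\rho+n\rho\lambda^S)=O(k\rho)$. So $\sum_j\E f_j^q=O(\mu^{1-q})$ for every fixed $q$, and the norm constraints do not exclude our algorithm.

\subsection{Proof of Lemma \ref{lem:cum}}
\label{sec:cum}
Let $Z_o=\psi_j$, and let $Z_e=\one_{\{\X(e)=a_e\}}-\nu_e$ for $e\ne o$. The edges are distinct and their noise is independent. So in any mixed moment we may replace $\one_{\{\Y(e)=a_e\}}$ by its conditional mean $\theta Z_e+\nu_e$. Hence $\kappa_H$ is $\theta^{\ell-1}$ times the joint cumulant of the $Z_e$ given $\xi$, which is
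$$\sum_{\mathcal R}(-1)^{|\mathcal R|-1}(|\mathcal R|-1)!\prod_{R\in\mathcal R}\E\Big[\prod_{e\in R}Z_e\Bigm|\xi\Big].$$
Here $\mathcal R$ runs over the partitions of the edge set. The coefficients have total absolute value at most $\ell^{2\ell}$.

Fix $\mathcal R$, and form a graph $H'$ by giving each part $R$ its own copy of the vertices it uses. The product over $R$ is the mean of $\prod_eZ_e$ on $H'$, given $\xi$. Its second moment is thus the unconditional mean of $\prod_eZ_e$ on $2H'$.

Condition on the partition of the vertices of $2H'$ into clusters. There are at most $(4\ell)^{4\ell}$ partitions, and each has probability at most $r^{-t}$. Different cells read independent entries of $\xi$. A cell with one edge has mean zero. For any other cell $Q$, the mean is at most $2\min_{e\in Q}\nu_e$ in absolute value, since $|Z_e|\le1$ and $\E|Z_e|\le2\nu_e$. So the second moment is $\preceq$ the largest weight of a folding of $2H'$.

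Gluing the copies of each vertex back together turns a folding of $2H'$ into a folding of $2H$. This does not increase $t$ and can only merge cells, so the weight does not decrease. Therefore $\E\kappa_H^2\preceq K_H$. Now apply Markov's inequality with a factor of $2^\ell\log n$ times the number of patterns with $\ell$ edges, and take a union bound.

\subsection{Proof of Lemma \ref{lem:all}}
\label{sec:all}
If $g_H\ne0$, then some placement of $H$ has all its non-root edges in $\Omega$. For $\delta<0$ we have $2(v-1)\le\ell-1$ and $\ell\ge3$, so this has probability at most
$$n^{v-1}\rho^{\ell-1}\le(n\rho^2)^{(\ell-1)/2}\le n^{-\gamma_0\ell/3}.$$
For small $\gamma$, a union bound gives the first claim.

Placements with different edge sets give orthogonal terms of $g_{H,j}$, and at most $v!$ placements share an edge set. By \eqref{eq:eta} and Lemma \ref{lem:cum},
$$\N_2(g_H)^2\preceq n^{v-1}\rho^{\ell-1}K_H\prod_e\nu_e^{-1}.$$
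Suppose each edge of a cell $Q$ is given a {\it mass} $w_e\in[0,1]$, with total $w(Q)$. Then
\begin{equation}\label{eq:mass}
\min_{e\in Q}\nu_e\prod_{e\in Q}\nu_e^{-w_e}\le\big(n^{o(1)}/\pi\big)^{(w(Q)-1)_+}.
\end{equation}
Take a folding of $2H$ that attains $K_H$. Say it has $B$ cells, and its quotient has $m\in\{1,2\}$ components. It has at most $B+m$ classes, so $t\ge2v-B-m$. Give every edge mass $1/2$. The exponents in \eqref{eq:mass} then sum to $\ell-B\ge0$. Since $1/\pi\le r$,
$$K_H\prod_e\nu_e^{-1}\preceq r^{\ell-B-t}\le r^{-\delta-2+m}.$$
Finally, $n^{v-1}\rho^{\ell-1}r^{-\delta}=(k\rho)^\delta(n\rho^2)^d/\rho$. This gives \eqref{eq:l2}, with the extra factor $1/r$ when $m=1$.

\subsection{Proof of Lemma \ref{lem:small}}
\label{sec:small}
Here $\ell\le\ell_0$, so $\preceq$ hides only a factor $n^{o(1)}$. Call a quantity {\it small} if it is at most a fixed negative power of $n$.

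Let $J$ be a set of non-root edges. The other non-root edges are {\it free}, and so are the vertices that lie on no edge of $J\cup\{o\}$. Let $x$ and $z$ be the numbers of free edges and free vertices. Since $H$ is connected, $z\le x$. Put
$$V_J=n^z\rho^x\prod_{e\in J}\nu_e^{-2}\prod_{e\text{ free}}\nu_e^{-1}.$$
We claim that, for fixed $q\ge2$,
\begin{align}
\N_1(g_H)&\preceq K_H^{1/2}n^{v-1}\rho^{\ell-1},\label{eq:l1}\\
\N_q(g_H)&\preceq n^{v/q}\max_J(K_HV_J)^{1/2}.\label{eq:lq}
\end{align}
The first bound follows from \eqref{eq:eta} and the triangle inequality. The second is immediate for $\ell=1$. For $\ell>1$, color each matrix entry by an independent uniform non-root edge of $H$. Keep the placements $\phi$ for which $\phi(e)$ has color $e$ for every $e\ne o$. Each placement is kept with the same constant probability, so by Jensen's inequality it suffices to bound the kept sum for every coloring. Theorem \ref{thm:glz} applies to that sum. There are at most $n^v$ ways to choose $j$ and place $J$, and each extends in at most $n^z$ ways. With \eqref{eq:eta}, this gives \eqref{eq:lq}.

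It is enough to show that one of
$$\N_1(g_H),\qquad\N_2(g_H),\qquad\max_JK_HV_J$$
is small. In the last case, \eqref{eq:lq} is small for large $q$. In the first case, $\N_2(g_H)\le n$ by \eqref{eq:l2}, so $\N_{q'}\le\N_1^{1-2/q}\N_2^{2/q}$ is small for large $q$.

To bound $K_HV_J$, we use \eqref{eq:mass} with mass 1 on $J$, mass $1/2$ on the free edges and mass 0 on the root. We write $M=\sum_Q(w(Q)-1)_+$. There are five cases.

1) {\it $H$ is a tree.} Take a folding of $2H$ that attains $K_H$, with $B$ cells. Then
$$t\ge2v-B-2=2|J|+2x+2-B.$$
The total mass is $2|J|+x$. A cell containing $h$ copies of the root has mass at least $1-h/2$, so $M\le2|J|+x-B+1$. Thus $t-M\ge x+1$, and
$$K_HV_J\preceq r^{M-t}n^z\rho^x\le(n\rho/r)^x/r=(k\rho)^x/r.$$
This is small for every $J$. From now on $d\ge1$.

2) {\it $K_H$ is attained with a connected quotient.} By Lemma \ref{lem:all}, $\N_2(g_H)^2\preceq n\rho^2/(r\rho)=k\rho$, which is small.

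In the remaining cases the two copies of $H$ are folded separately. So $K_H\le W^2$, where $W$ is the weight of a folding of $H$ itself. From now on $t$, $M$ and the cells refer to this folding. Since $H$ is simple, $t\ge1$.

3) {\it $\delta\le1$.} If $t=1$, every edge meets one of the two identified vertices, and its other end is adjacent to both. Then $H$ is complete bipartite with two vertices on one side, and $\delta=2$. So $t\ge2$, and \eqref{eq:l1} gives
$$\N_1(g_H)\preceq\frac{(n\rho^2)^{v-1}}{r^2\rho^{\delta+1}}\le(n\rho^2)^{v-3}(k\rho)^2 .$$
This is small, since $v\ge4$.

4) {\it $\delta\ge2$ and $d\ge S$.} By \eqref{eq:l2}, $\N_2(g_H)^2\preceq k^2\rho(n\rho^2)^S$. This is small by \eqref{eq:mu}, since $\alpha>\alpha_S$.

5) {\it $1\le d<S$.} By the definition of $S$, the quantity $\pi^{-d}/r$ is small. Choose $J$ to maximize $V_J$. Moving all the free edges into $J$ multiplies $V_J$ by at least $1/(n^z\rho^x)$, so \eqref{eq:small} forces $x\le2z$. Since also $z\le x$,
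\begin{equation}\label{eq:free}
n^z\rho^xr^{x-2z}=(k\rho)^{2z-x}(n\rho^2)^{x-z}\le1.
\end{equation}

We introduce four counts.
\begin{itemize}
\item $t_J$ is the number of non-free vertices minus the number of classes they meet.
\item $E$ is $|J|$ minus the number of cells that $J$ meets.
\item $x'$ is the number of cells made only of free edges.
\item $\iota=0$ if the cell of the root meets $J$, and $\iota=1$ otherwise. In the second case that cell contains a free edge.
\end{itemize}
Then $x-2x'-\iota\ge0$, and summing over the cells gives
$$2M\le2E+(x-2x'-\iota).$$
A cell incident to a class of free vertices only is made of free edges only. As the quotient is connected, there are at most $x'$ such classes. Hence $t\ge t_J+z-x'$, and
\begin{align}
K_HV_J&\preceq r^{-2t}\pi^{-2M}n^z\rho^x\nonumber\\
&\overset{(a)}{\le}r^{-2t_J-\iota}\pi^{-2E}\,n^z\rho^xr^{x-2z}\nonumber\\
&\overset{(b)}{\le}r^{-\iota}\big(r^{-t_J}\pi^{-E}\big)^2,\label{eq:core}
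\end{align}
where (a) uses $1/\pi\le r$ and (b) is \eqref{eq:free}.

In any graph, the number of edges equals the number of vertices, plus the number of independent cycles, minus the number of components. Passing to a quotient does not add components. So for any $F\subseteq J\cup\{o\}$ with $d(F)$ independent cycles,
\begin{equation}\label{eq:euler}
|F|-\#\{\text{cells meeting }F\}\le t_J+d(F)\le t_J+d .
\end{equation}

Suppose $\iota=0$. Then $t_J\ge1$, and \eqref{eq:euler} for $F=J\cup\{o\}$ gives $E\le t_J+d-1$. Hence
$$r^{-t_J}\pi^{-E}\le(r\pi)^{1-t_J}\pi^{-d}/r\le\pi^{-d}/r,$$
and \eqref{eq:core} is small.

Suppose $\iota=1$. If $E\le t_J$, then \eqref{eq:core} is at most $1/r$. Otherwise $E\ge1$, so $t_J\ge1$, and \eqref{eq:euler} for $F=J$ shows that $J$ contains a cycle and that $E\le t_J+d$. Then \eqref{eq:core} is at most
$$\frac1{r\pi^2}\left(\frac{\pi^{-d}}r\right)^2,$$
which is small if $\tau\le(1-\beta)/2$.

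It remains to treat this last situation when $\tau>(1-\beta)/2$. Then $1\le d<S\le2$, so $d=1$, $S=2$ and $\tau<1-\beta$. The pattern contains a cycle inside $J$, the root and a free edge. So $\ell\ge6$ and $\delta\ge4$, and \eqref{eq:l2} gives
$$\N_2(g_H)^2\preceq(k\rho)^4n\rho=\Theta(n^{1+4\beta-5\alpha}).$$
For $\beta\le1/2$ this is small, because $(1+4\beta)/5\le\alpha_2<\alpha$. For $\beta>1/2$ it is small by the additional hypothesis of the theorem. This proves the lemma.

\section{Conclusion}
\label{sec:con}
For a block constant rating matrix, one good recommendation can be found efficiently from polynomially fewer ratings than low degree completion requires. The saving is set by the rarest rating, and it is lost when the ratings are quantized to like and dislike. Our bounds do not meet when $\beta>1/2$, $(1-\beta)/2<\tau<1-\beta$ and $\max\{\beta,\alpha_2\}<\alpha\le(1+4\beta)/5$; we expect the converse to hold there too. It is also open whether an efficient algorithm can achieve a BER below $p$ in the range of Theorem \ref{thm:main}, and whether the converse can be derived from a standard hardness assumption.

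\end{document}
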